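# Testing Perfectness Requires Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of distinguishing perfect graphs from graphs that are $\epsilon$-far from perfect, by querying the adjacency matrix. The best previously known lower bound is quasi-polynomial in $1/\epsilon$, and is inherited from testing triangle-freeness. We prove that $2^{\Omega(1/\sqrt{\epsilon})}$ queries are necessary, even for adaptive testers with two-sided error. The same bound holds for having no odd hole and, for every fixed $t\ge 5$, for having no induced cycle of length $t$. For $t=4$, polynomially many queries are known to suffice.

We also determine how the complexity depends on the VC dimension of the input. On graphs of VC dimension at most $D$, testing perfectness takes $(1/\epsilon)^{\Theta(D)}$ queries, for every $D$ between a constant and $\epsilon^{-0.49}$.

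# Chapter 1. Introduction

A graph is *perfect* if in each of its induced subgraphs the chromatic number equals the size of the largest clique. This paper concerns the following question.

> An algorithm may ask whether any two vertices of an unknown $N$-vertex graph are adjacent. It should accept if the graph is perfect, and reject if making the graph perfect requires changing more than $\epsilon N^2$ entries of its adjacency matrix. How many queries does it need?

The model is that of Goldreich, Goldwasser and Ron [GGR98]. They showed that $k$-colorability and having a large clique, the two notions in the definition of perfectness, can be tested with $\mathrm{poly}(1/\epsilon)$ queries. They also recorded Alon's observation that the Regularity Lemma yields testers for excluding a fixed subgraph, at the cost of a tower of exponents. Alon and Shapira [AS08] later obtained such testers for all hereditary properties, including perfectness. One would like to know, for the classical graph properties, how much of this enormous cost is real.

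For perfectness, Alon and Fox [AF15] proved a lower bound of $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ by a reduction from testing triangle-freeness (see also the survey [GS25]). That route cannot give more unless one improves the lower bound for the triangle removal lemma, which rests on Behrend's construction [Beh46, RS78]. We show that perfectness has a second source of hardness, which gives a much larger bound.

## 1.1 Testing Perfectness

A *hole* is an induced cycle on at least five vertices, and an *antihole* is the complement of a hole. We prove that testing each of the following properties requires $2^{\Omega(1/\sqrt\epsilon)}$ queries:

**Perfectness.**

**Having no odd hole**, and likewise having no odd antihole, or no hole at all.

**Having no induced $t$-cycle**, for any fixed $t\ge5$.

Furthermore:

- The bounds hold for adaptive testers with two-sided error and unlimited running time.
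- Equally strong lower bounds hold for the corresponding removal lemmas. For example, there are $N$-vertex graphs that are $\epsilon$-far from having no induced 5-cycle, but contain only $2^{-\Omega(1/\sqrt\epsilon)}N^5$ such cycles.
- For a suitable $\epsilon=\Theta(1/\log^2N)$, testing perfectness requires $\Omega(\sqrt{N/\log N})$ queries. At this distance 3-colorability can be tested with $\mathrm{poly}(\log N)$ queries. For exact decision the order is reversed: perfectness is in $\mathcal P$ [CCL$^+$05], whereas 3-colorability is NP-complete.

OUR TECHNIQUES. The hard graph has a few sparse sets of edges that cannot be removed cheaply. Its vertices carry strings of length up to about $d$, and two of them are adjacent if one string is a prefix of the other. Between long strings this relation has density exponentially small in $d$, so it could be erased at almost no cost. However, each *letter* of each string is also recorded in a dense relation with a clique, and erasing these records is expensive.

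The clique is arranged so that, in a graph without induced 5-cycles, prefix edges of one length together with agreement on the next letter force the prefix edges of the next length. After $d$ steps, edges between equal strings of full length are forced. A three-vertex gadget turns each of these edges into an induced 5-cycle. Hence the graph is $\Omega(1/d^2)$-far from perfect, although a tester sees such an edge only after $2^{\Omega(d)}$ queries.

The main difficulty is to ensure that the graph has no *other* odd holes or antiholes. The obvious way of recording a letter, with a separate indicator vertex for each value, creates many 5-cycles. We instead record letters by nested neighborhoods. On the vertices recording a given letter, two neighborhoods are then incomparable only in the situation where we wish to force an edge.

## 1.2 Testing Perfectness and the VC Dimension

The VC dimension of a graph is that of the family of its vertex neighborhoods. A graph of VC dimension $D$ is $\epsilon$-close to a graph with only $(1/\epsilon)^{O(D)}$ types of vertices. It can therefore be tested for perfectness by brute force: take a sample large enough to contain almost every type, and check the sample. We show that this is optimal up to a polynomial. For every $D$ between a constant and $\epsilon^{-0.49}$, the query complexity of testing perfectness on such graphs is
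$$(1/\epsilon)^{\Theta(D)} .$$
In contrast, the testers of [GGR98] for partition properties have polynomial complexity regardless of $D$.

## 1.3 Other Related Work

INDUCED REMOVAL. Alon, Fischer, Krivelevich and Szegedy [AFKS00] proved that excluding a fixed induced subgraph is testable, and Conlon and Fox [CF12] gave a tower-type upper bound. Alon and Shapira [AS06] proved quasi-polynomial lower bounds for all but a few excluded graphs. To our knowledge, these were the best bounds for $t$-cycles with $t\ge5$. For induced 4-cycles, the exponential upper bound of Gishboliner and Shapira [GS19] was recently made polynomial by Lu, Fan and Zhou [LFZ26]. Chordality is also testable with polynomially many queries [dJV19]. Thus excluding all induced cycles of length at least four is easy to test, whereas by our result excluding those of length at least five is exponentially hard. In a related setting, polynomial removal was recently shown to fail for ordered binary matrices [OAI26].

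IDEAS WE BORROW. The use of 5-cycles to encode constraints inside perfect graphs is from [AF15]. Isolating a gadget by joining it to the rest of the graph appears in the work of Heggernes et al. [HHJ$^+$13] on vertex deletion. Removing adaptivity by a random relabeling is due to Goldreich and Trevisan [GT03]. The upper bound in Section 3.2 is a standard consequence of ideas in [AFN07, LS10, FPS19]; we include it to show that our lower bound is tight.

# Chapter 2. General Definitions and Observations

## 2.1 Definitions

Graphs are simple and undirected, and $\Gamma(v)$ is the set of neighbors of $v$. As in [GGR98], the distance between two graphs on $[N]$ is the number of ordered pairs on which they differ, divided by $N^2$. A graph is *$\epsilon$-far* from a class if its distance from every $N$-vertex graph in the class exceeds $\epsilon$.

**Definition 2.1.1** (tester): *A* tester *for a class of graphs is a randomized algorithm that is given $N$, $\epsilon$ and oracle access to the adjacency matrix of a graph on $[N]$. With probability at least $2/3$, it accepts if the graph is in the class and rejects if the graph is $\epsilon$-far from the class.*

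**Definition 2.1.2** (blow-up): *Let $B$ be a graph and let $\tau:[N]\to V(B)$. The* blow-up *of $B$ by $\tau$ is the graph on $[N]$ in which $x$ and $y$ are adjacent if and only if $\tau(x)$ and $\tau(y)$ are adjacent in $B$. We call $\tau(x)$ the* type *of $x$.*

A set $S$ of vertices is *shattered* if each of its subsets equals $\Gamma(v)\cap S$ for some vertex $v$. The *VC dimension* of a graph is the largest size of a shattered set.

We write $\mathcal F_t$ for the class of graphs with no induced $t$-cycle. We write $\mathcal C$ for the class of graphs with no hole, and with no antihole except possibly antiholes on six vertices. The Strong Perfect Graph Theorem [CRST06] states that a graph is perfect if and only if it has no hole and no antihole with an odd number of vertices. Hence
$$\mathcal C\ \subseteq\ \{\text{perfect graphs}\}\ \subseteq\ \mathcal F_5 .$$

## 2.2 On Holes and Antiholes

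The 5-cycle is both a hole and an antihole. We list the vertices of an antihole in *cyclic order*, meaning that two of them are non-adjacent exactly when they are consecutive.

**Proposition 2.1** *Let $A$ be a hole or an antihole.*

1. *Deleting a clique from $A$ leaves a non-empty connected graph.*
2. *No two vertices of $A$ have the same neighborhood in $A$.*

**Proof:** In a hole, a clique is empty, a vertex, or two consecutive vertices, so what remains is a cycle or a path. In an antihole, a clique consists of pairwise non-consecutive vertices. If it has at least two vertices, the remainder consists of at least two non-empty arcs, and different arcs are completely joined. Otherwise the remainder is the complement of a path on at least four vertices, or of a cycle on at least five, and is connected. Item (2) holds because $A$ has at least five vertices. ■

By Item (2), the vertices of a hole or antihole in a blow-up of $B$ have distinct types, and these types induce the same graph in $B$. In particular, $\mathcal C$ and the class of perfect graphs are closed under blow-ups.

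# Chapter 3. Testing for Holes and Antiholes

ORGANIZATION OF THIS CHAPTER. Section 3.1 proves the main lower bound. Sections 3.2 and 3.3 both build on it and are independent of each other.

## 3.1 Testing Perfectness

A *random copy* of a graph on $[N]$ is obtained by applying a uniformly chosen permutation to its vertices.

**Theorem 3.1** *Let $d\ge1$ and $K\ge2$ be integers and let $\ell=3d+5$. Let $N\ge\ell K^d$ and $\epsilon\le 1/(2K\ell^2)$. Then there are an $N$-vertex graph $G$ and a random $N$-vertex graph $G^{\rm yes}$ such that:*

1. *$G^{\rm yes}$ always belongs to $\mathcal C$, and $G$ has at most $K^{-d}N^5$ induced 5-cycles.*
2. *$G$ is $\epsilon$-far from $\mathcal F_5$.*
3. *For every algorithm making at most $K^{d/2}$ queries, the probabilities of accepting a random copy of $G$ and a random copy of $G^{\rm yes}$ differ by at most $1/8$.*

**Corollary 3.2** *Let $\mathcal Q$ be any class with $\mathcal C\subseteq\mathcal Q\subseteq\mathcal F_5$, for instance the class of perfect graphs. For all sufficiently small $\epsilon$ and all $N\ge N_0(\epsilon)$, every tester for $\mathcal Q$ makes $2^{\Omega(1/\sqrt\epsilon)}$ queries. Also, for every large $N$ there is $\epsilon=\Theta(1/\log^2N)$ for which every tester makes $\Omega(\sqrt{N/\log N})$ queries.*

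**Proof:** A tester for $\mathcal Q$ accepts every copy of $G^{\rm yes}$ with probability at least $2/3$, and every copy of $G$ with probability at most $1/3$. So it makes more than $K^{d/2}$ queries. Set $K=2$. For the first statement take the largest $d$ with $4(3d+5)^2\le1/\epsilon$. For the second take the largest $d$ with $(3d+5)2^d\le N$, and let $\epsilon=1/(4\ell^2)$. ■

The classes of graphs with no hole, with no odd hole, and with no odd antihole all lie between $\mathcal C$ and $\mathcal F_5$. The rest of this section proves Theorem 3.1.

### 3.1.1 The Construction

Both $G$ and $G^{\rm yes}$ are blow-ups of one graph $B$, whose vertex set is $T\cup W\cup R$.

**The tree $T$.** For $0\le j\le d$, let $T_j=[K]^j$ be the set of strings of length $j$. Let $T_{d+1}=\{a{*}:a\in[K]^d\}$, where $*$ is an additional letter. Let $T=T_0\cup\dots\cup T_{d+1}$. The elements of $T_j$ are the *nodes of level $j$*, and $u_i$ denotes the $i$th letter of a node $u$. Two nodes are adjacent if one is a proper prefix of the other. In that case the longer one is a *descendant* of the shorter.

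**The clique $W$.** Let $W=W_1\cup\dots\cup W_d$, where $W_i=\{f_{i,b},w_{i,b}:b\in[K]\}$. Every two vertices of $W$ are adjacent. Put $L_i(b)=\{f_{i,c},w_{i,c}:c<b\}$. For a node $u$ of level $j$ we set
$$
\Gamma(u)\cap W_i=\begin{cases}
W_i & \text{if } j\le i-2,\\
\emptyset & \text{if } j=i-1,\\
L_i(u_i)\cup\{f_{i,u_i}\} & \text{if } j=i,\\
L_i(u_i)\cup\{w_{i,u_i}\} & \text{if } j\ge i+1 .
\end{cases}\tag{3.1}
$$

**The gadget $R$.** The set $R=\{r_1,r_2,r_3\}$ induces the path $r_1r_2r_3$. Each node in $T_d$ is adjacent to $r_1$ and not to $r_2,r_3$. Each node in $T_{d+1}$ is adjacent to $r_3$ and not to $r_1,r_2$. All other vertices of $T\cup W$ are adjacent to all of $R$.

For each $a\in[K]^d$, the vertices $a,r_1,r_2,r_3,a{*}$ form an induced 5-cycle.

**Definition 3.1.1** (safe sets): *A set of vertices of $B$ is* safe *if it contains no pair $\{a,a{*}\}$ with $a\in[K]^d$.*

**The graph $G$.** Let $m$ be the largest multiple of $K^d$ with $\ell m\le N$. Since $N\ge\ell K^d$, we have $\ell m>N/2$. The vertices of $B$ are divided into $\ell$ *blocks*:

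- the $d+2$ levels;
- the $2d$ sets $F_i=\{f_{i,b}:b\in[K]\}$ and $W_i\setminus F_i$;
- the three singletons $\{r_1\},\{r_2\},\{r_3\}$.

Give each block $m$ vertices of $[N]$, divided equally among its types. Give the remaining $N-\ell m$ vertices the type $r_2$. The resulting blow-up is $G$.

**The graph $G^{\rm yes}$.** For $a\in[K]^d$, let $U_a$ be the set of vertices of $G$ whose type is $a$ or $a{*}$. Independently for each $a$, choose one of these two types uniformly and give it to all of $U_a$. Keep all other types unchanged. The resulting blow-up is $G^{\rm yes}$.

### 3.1.2 Yes Instances

The following claim is the purpose of the sets $L_i(b)$. Two sets are *incomparable* if neither contains the other.

**Claim 3.1.2** *Let $i\in[d]$, and let $u,v$ be nodes of level at least $i$.*

1. *If $\Gamma(u)\cap W_i$ and $\Gamma(v)\cap W_i$ are incomparable, then $u_i=v_i$, and exactly one of $u,v$ has level $i$. The symmetric difference of the two sets is then $\{f_{i,u_i},w_{i,u_i}\}$.*
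2. *If $u$ is adjacent to both $f_{i,b}$ and $w_{i,b}$, then $u_i>b$.*

**Proof:** If $u_i<v_i$, then $\Gamma(u)\cap W_i\subseteq L_i(v_i)\subseteq\Gamma(v)\cap W_i$. By symmetry, incomparability implies $u_i=v_i$. The remaining assertions follow from the last two lines of Eq. (3.1). ■

**Lemma 3.1.3** *Every hole or antihole of $B$ that is contained in $T\cup W$ is an antihole on six vertices.*

**Proof:** Let $A\subseteq T\cup W$ be a hole or antihole on $n\ge5$ vertices.

*Step 1: $A$ is an antihole.* Since $W$ is a clique, Proposition 2.1 shows that $A\cap T$ is non-empty and connected. Let $z$ be a node of least level in $A\cap T$, and call its level $i-1$. If a node of $A$ has $z$ as a prefix, so does each of its neighbors in $A\cap T$, because these have level at least $i-1$. By connectivity, all other nodes of $A$ are descendants of $z$, and hence are adjacent to $z$.

The non-neighbors of $z$ in $A$ therefore lie in $W$ and are pairwise adjacent. This is impossible in a hole on six or more vertices. So $A$ is an antihole, possibly the 5-cycle. List it in cyclic order as
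$$z,\ p,\ u,\ y_1,\dots,y_{n-5},\ v,\ q .$$
We have $p,q\in W$. Since $u$ is not adjacent to $p$, and $v$ is not adjacent to $q$, both $u$ and $v$ are nodes. They are thus descendants of $z$, of level at least $i$. Moreover
$$p\in\Gamma(v)\setminus\Gamma(u),\qquad q\in\Gamma(u)\setminus\Gamma(v).\tag{3.2}$$

*Step 2: locating $p$ and $q$.* For $k\ge i+1$, the node $z$ is adjacent to all of $W_k$, so $p,q\notin W_k$. For $k\le i-1$, the nodes $u$ and $v$ both have level greater than $k$ and $k$th letter $z_k$. They then have the same neighbors in $W_k$, so Eq. (3.2) gives $p,q\notin W_k$. Hence $i\le d$ and $p,q\in W_i$.

By Eq. (3.2), the neighborhoods of $u$ and $v$ in $W_i$ are incomparable. Claim 3.1.2 gives a letter $b$ with
$$u_i=v_i=b,\qquad \{p,q\}=\{f_{i,b},w_{i,b}\},\tag{3.3}$$
and shows that exactly one of $u,v$ has level $i$.

*Step 3: $n=6$.* One of $u,v$ is the string $zb$, and the other is a descendant of $zb$. So $u$ and $v$ are adjacent, and $n\ne5$.

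Suppose that $n\ge7$. The vertices $y_1,y_2$ are non-adjacent, so one of them is a node. Call it $y$. It is a descendant of $z$, and it is adjacent to both $p$ and $q$. By Claim 3.1.2, its $i$th letter exceeds $b$, so it is adjacent to neither $u$ nor $v$. But in the antihole $y_1$ is adjacent to $v$ and $y_2$ is adjacent to $u$, a contradiction. ■

**Lemma 3.1.4** *Every safe set induces in $B$ a graph in $\mathcal C$.*

**Proof:** Let $A$ be a hole or antihole whose vertex set is safe. By Lemma 3.1.3, it suffices to show that $A$ avoids $R$. Suppose that it meets $R$.

The only edges inside $T_d\cup T_{d+1}$ are the pairs $\{a,a{*}\}$. Hence $I=A\cap(T_d\cup T_{d+1})$ is independent. The complement of $A$ is also a hole or antihole, and $I$ is a clique in it. By Proposition 2.1, the complement of $A\setminus I$ is connected. But in $B$ every vertex of $R$ is adjacent to every vertex outside $R\cup T_d\cup T_{d+1}$. Therefore $A\subseteq I\cup R$.

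Two nodes of $I$ on the same level would now have the same neighborhood in $A$. So $A$ contains at most one node of $T_d$ and at most one of $T_{d+1}$. Together with $R$, these induce a path, which is a contradiction. ■

The types occurring in $G^{\rm yes}$ form a safe set, so $G^{\rm yes}\in\mathcal C$. Likewise, every induced 5-cycle of $G$ contains vertices of types $a$ and $a{*}$ for some $a$. There are $K^d(m/K^d)^2\le K^{-d}N^2$ such pairs of vertices. Item (1) of Theorem 3.1 follows.

### 3.1.3 The No Instance

**Lemma 3.1.5** *Every graph $G'\in\mathcal F_5$ on $[N]$ differs from $G$ on at least $m^2/K$ unordered pairs.*

**Proof:** Choose $a\in[K]^d$ uniformly. Given $a$, select the following vertices of $G$ independently, each uniformly among the vertices of its type:

- for $0\le j\le d+1$, a vertex $\mathbf z_j$ whose type is the prefix of $a{*}$ of length $j$;
- for $i\in[d]$, vertices $\mathbf f_i$ and $\mathbf w_i$ of types $f_{i,a_i}$ and $w_{i,a_i}$;
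- vertices $\mathbf r_1,\mathbf r_2,\mathbf r_3$ of types $r_1,r_2,r_3$.

Call a pair of selected vertices *pinned* unless it has the form $\{\mathbf z_i,\mathbf z_j\}$ with $i,j\ge1$.

We first show that, for every outcome, $G'$ differs from $G$ on some pinned pair. Suppose that it does not. We prove by induction on $i=0,\dots,d$ that in $G'$ the vertex $\mathbf z_i$ is adjacent to $\mathbf z_j$ for every $j>i$.

For $i=0$ these pairs are pinned edges of $G$. Let $1\le i\le d$ and $j>i$, and consider the sequence
$$\mathbf z_{i-1},\ \mathbf z_i,\ \mathbf f_i,\ \mathbf w_i,\ \mathbf z_j .$$
By induction, $\mathbf z_{i-1}\mathbf z_i$ and $\mathbf z_{i-1}\mathbf z_j$ are edges of $G'$. The pinned pairs $\mathbf z_i\mathbf f_i$, $\mathbf f_i\mathbf w_i$ and $\mathbf w_i\mathbf z_j$ are edges as well, so the sequence is a 5-cycle of $G'$. By Eq. (3.1), the pinned pairs
$$\mathbf z_{i-1}\mathbf f_i,\quad \mathbf z_{i-1}\mathbf w_i,\quad \mathbf z_i\mathbf w_i,\quad \mathbf z_j\mathbf f_i$$
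are non-edges. Since $G'\in\mathcal F_5$, the only remaining chord, $\mathbf z_i\mathbf z_j$, must be an edge. This completes the induction.

In particular $\mathbf z_d\mathbf z_{d+1}$ is an edge of $G'$. All other pairs among $\mathbf z_d,\mathbf r_1,\mathbf r_2,\mathbf r_3,\mathbf z_{d+1}$ are pinned, so these vertices induce a 5-cycle in $G'$. This is a contradiction.

Next we bound the probability that a fixed pair $\{x,y\}$ is selected and pinned. If this can happen at all, then one of the two vertices, say $y$, has its type in $T_0\cup W\cup R$. At least $m/K$ vertices have that type. The vertex $x$ is selected with probability at most $1/m$. Given $a$ and the selection of $x$, the vertex $y$ is selected with probability at most $K/m$. So the probability in question is at most $K/m^2$.

With probability 1, some pair on which $G$ and $G'$ differ is selected and pinned. By the union bound there are at least $m^2/K$ such pairs. ■

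Since $m>N/(2\ell)$, the distance of $G$ from $\mathcal F_5$ is at least $2m^2/(KN^2)>1/(2K\ell^2)\ge\epsilon$. This proves Item (2) of Theorem 3.1.

### 3.1.4 Indistinguishability

It remains to prove Item (3). By averaging over its coins, we may assume that the algorithm is deterministic. Suppose that it makes at most $Q\le K^{d/2}$ queries, and put $s=2Q$. Note that $s\le N$.

A random copy of a graph can be generated during the execution. Choose a uniformly random sequence $x_1,\dots,x_s$ of distinct vertices, and let the $j$th new name mentioned by the algorithm refer to $x_j$. The output of the algorithm is then a function of the sequence of types of $x_1,\dots,x_s$. It is the same function for $G$ and for $G^{\rm yes}$, so it suffices to compare the two distributions of this sequence.

Define the *class* of a vertex to be $U_a$ if it belongs to $U_a$, and to be its type otherwise. The sequence of classes has the same distribution in the two experiments. Say that it has a *collision* if some $U_a$ appears twice. Since $|U_a|=2m/K^d\le 2N/(\ell K^d)$ and $\ell\ge8$,
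$$\Pr[\text{collision}]\ \le\ \binom s2K^d\left(\frac{2}{\ell K^d}\right)^2\ \le\ \frac{Q^2}{8K^d}\ \le\ \frac18 .$$

Fix a sequence of classes with no collision. In $G$, exactly half of $U_a$ has type $a$. So each $x_j$ of class $U_a$ has type $a$ or $a{*}$ with equal probability, independently of the others. The same holds in $G^{\rm yes}$, because different sets $U_a$ receive independent types. The two conditional distributions are therefore identical, and Item (3) follows. ■ **(Theorem 3.1)**

## 3.2 Testing Graphs of Bounded VC Dimension

Let $Q(\epsilon,D)$ be the least number of queries that suffices, for every $N$, to test perfectness under the promise that the input has VC dimension at most $D$.

**Theorem 3.3** *There are constants $D_0$ and $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $D_0\le D\le\epsilon^{-0.49}$,*
$$Q(\epsilon,D)=(1/\epsilon)^{\Theta(D)} .$$
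*The upper bound holds for every $D\ge1$, and is attained by a non-adaptive tester that always accepts perfect graphs.*

### 3.2.1 The Lower Bound

**Claim 3.2.1** *There is an absolute constant $D_0$ such that, for all $d$ and $K$, every blow-up of $B$ has VC dimension at most $D_0d$.*

**Proof:** The vertices of a shattered set in a blow-up have distinct types, and these types are shattered in $B$. So let $S$ be shattered in $B$. Every subset of $S$ is shattered too.

Suppose that $S$ contains three vertices of $W_i$. Every vertex of $W\cup R$ is adjacent to at least two of them. The three singletons must therefore be cut out by three nodes, whose neighborhoods in $W_i$ are pairwise incomparable. By Eq. (3.1), these nodes have level at least $i$. By Claim 3.1.2, exactly one of every two of them has level $i$, which is impossible. Hence $|S\cap W|\le2d$.

Let $h=|S\cap T|$. We count the sets $\Gamma(v)\cap S\cap T$.

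- The vertices of $R$ give at most three sets.
- The neighborhoods in $T$ of the vertices of $F_i$ form a chain, and so do those of $W_i\setminus F_i$. Thus $W$ gives at most $2d(h+1)$ sets.
- The proper prefixes of a node that lie in $S$ are determined by the longest of them, if there is one. Its descendants in $S$ form an interval of $S\cap T$ in lexicographic order. Thus $T$ gives at most $(h+1)^3$ sets.

Therefore $2^h\le(2d+4)(h+1)^3$, and $h=O(\log(d+1))$. Altogether $|S|\le2d+3+h=O(d)$. ■

Given $D$ and $\epsilon$, set $d=\lfloor D/D_0\rfloor$ and $K=\lfloor1/(2\epsilon(3d+5)^2)\rfloor$. Since $d\le\epsilon^{-0.49}$, we have $K\ge\epsilon^{-0.01}\ge2$ when $\epsilon$ is small. By Claim 3.2.1, the graphs of Theorem 3.1 satisfy the promise. Hence $Q(\epsilon,D)>K^{d/2}=(1/\epsilon)^{\Omega(D)}$.

### 3.2.2 The Testing Algorithm

We use Haussler's packing theorem [Hau95]: if a family of subsets of $[N]$ has VC dimension at most $D$, and every two of its members differ in at least $\gamma N$ elements, then it has at most $e(D+1)(2e/\gamma)^D$ members. Let
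$$\eta=\epsilon/20,\qquad k=e(D+1)(4e/\eta)^D+1/\eta,\qquad s=\lceil k/\eta\rceil .$$

**Perfectness Testing Algorithm**

1. Choose vertices $x_1,\dots,x_s$ uniformly and independently.
2. Query all pairs of chosen vertices.
3. Accept if and only if the induced subgraph is perfect.

The algorithm makes at most $s^2=(1/\epsilon)^{O(D)}$ queries and always accepts a perfect graph. Let $H$ be an input of VC dimension at most $D$ that is $\epsilon$-far from perfect.

Take a maximal set of vertices whose neighborhoods pairwise differ in at least $\eta N/2$ elements. Assign each vertex to a member of this set whose neighborhood differs from its own in fewer than $\eta N/2$ elements. Split the resulting groups into as few parts as possible of size at most $\lceil\eta N\rceil$. By Haussler's theorem this gives at most $k$ parts $V_1,V_2,\dots$. Within a part, neighborhoods differ in at most $\eta N$ elements.

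For a vertex $v$, let $\tau(v)$ be the first sampled vertex in the part of $v$, or $x_1$ if the sample misses that part. Let $H'$ be the blow-up of the sampled subgraph by $\tau$. We bound the expected distance between $H$ and $H'$ by considering three kinds of pairs.

- Pairs of distinct vertices in the same part contribute at most $\eta$.
- The expected fraction of vertices in missed parts is $\sum_i\rho_i(1-\rho_i)^s\le k/s\le\eta$, where $\rho_i=|V_i|/N$. Pairs meeting these parts contribute at most $2\eta$.
- Given that two different parts $V_i,V_j$ are both hit, their first sampled vertices $u',v'$ are independent and uniform in them. For $(u,v)\in V_i\times V_j$, the graphs $H$ and $H'$ differ on $(u,v)$ only if $v\in\Gamma(u)\triangle\Gamma(u')$ or $u'\in\Gamma(v)\triangle\Gamma(v')$. Summed over all $i,j,u,v$, the probabilities of each of these two events total at most $\eta N^2$. So these pairs contribute at most $2\eta$.

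The expected distance is thus at most $5\eta=\epsilon/4$. With probability at least $3/4$, the distance is at most $\epsilon$, and then $H'$ is not perfect. Since blow-ups of perfect graphs are perfect, the sampled subgraph is then not perfect, and the algorithm rejects. ■ **(Theorem 3.3)**

## 3.3 Testing for Longer Induced Cycles

**Theorem 3.4** *Fix $t\ge5$. For all sufficiently small $\epsilon$ and all $N\ge N_0(t,\epsilon)$, every tester for $\mathcal F_t$ makes $2^{\Omega(1/(t\sqrt\epsilon))}$ queries. Moreover, some $N$-vertex graph is $\epsilon$-far from $\mathcal F_t$ and has at most $2^{-\Omega(1/(t\sqrt\epsilon))}N^t$ induced $t$-cycles.*

The case $t=5$ was proved above, so let $h=t-5\ge1$. By complementation we may replace $t$-cycles by *$t$-antiholes*, that is, antiholes on $t$ vertices. We obtain a graph $B_t$ from $B$ by two modifications.

1. For each $i\in[d]$, join $T_{i-1}$ completely to $F_i$, and add a set $P_i=\{g_{i,1},\dots,g_{i,h}\}$ of new vertices. The only non-edges meeting $P_i$ are those between $g_{i,1}$ and $T_{i-1}$, between $g_{i,j}$ and $g_{i,j+1}$ for $j<h$, and between $g_{i,h}$ and $F_i$.
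2. Fix an edge $\alpha\beta$ of a $t$-antihole, and replace $R$ by the other $t-2$ vertices of this antihole. Attach the nodes of $T_d$ to $R$ as $\alpha$ is attached, and those of $T_{d+1}$ as $\beta$ is attached. Join all remaining vertices completely to $R$.

**Lemma 3.3.1** *No safe set contains a $t$-antihole of $B_t$.*

**Proof:** Suppose that $A$ is a $t$-antihole whose vertex set is safe.

*Case 1: $A$ meets $R$.* The argument of Lemma 3.1.4 shows that, apart from vertices of $R$, the set $A$ contains only at most one node of $T_d$ and at most one of $T_{d+1}$, and that these are non-adjacent. Since $|A|=t$, it induces the $t$-antihole with the edge $\alpha\beta$ removed. This graph has too few edges.

*Case 2: $A\subseteq T\cup W$.* Steps 1 and 2 in the proof of Lemma 3.1.3 do not use the second line of Eq. (3.1), which is the only line that has changed. They give a node $z\in T_{i-1}$ whose two non-neighbors in $A$ satisfy Eq. (3.3). But in $B_t$ the node $z$ is adjacent to $f_{i,b}$.

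*Case 3: $A$ avoids $R$ and meets some $P_i$.* In an antihole, the two non-neighbors of a vertex are adjacent to each other, and their sets of non-neighbors are incomparable. So they cannot both lie in $T_{i-1}$, which is independent. Nor can they both lie in $F_i$, whose vertices have nested sets of non-neighbors. It follows that $A$ contains all of $P_i$, exactly one node $z\in T_{i-1}$, and exactly one vertex $f\in F_i$. Its cyclic order is
$$z,\ g_{i,1},\dots,g_{i,h},\ f,\ v,\ y,\ y' .$$
Since $v$ is a non-neighbor of $f$ other than $g_{i,h}$, it is a node of level at least $i$.

We claim that there is no $k\ne i$ for which $A$ meets both $T_{k-1}$ and $F_k$. Two such vertices would be adjacent and would lie among $v,y,y'$. So we would have $v\in T_{k-1}$ and $y'\in F_k$. Then $k\ge i+1$, and $y'$ is adjacent to $z$ by Eq. (3.1), contrary to the cyclic order.

By the first paragraph of this case, $A$ therefore meets no other $P_k$, and $z,f,v,y,y'$ all lie in $T\cup W$. The claim also shows that $zf$ is the only pair among these five vertices on which $B_t$ differs from $B$. Hence they form an antihole on five vertices in $B$, contradicting Lemma 3.1.3. ■

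**Proof of Theorem 3.4:** Take $K=2$. Define $G$ and $G^{\rm yes}$ from $B_t$ as in Section 3.1.1. Each vertex of $R$ and of the sets $P_i$ is a block of its own, so there are now $\ell=(t-2)d+t$ blocks. The leftover vertices receive a fixed type in $R$. By Lemma 3.3.1, $G^{\rm yes}$ has no $t$-antihole, and $G$ has at most $2^{-d}N^t$ of them.

In the proof of Lemma 3.1.5, let $G'$ be a graph with no $t$-antihole. Select one vertex of each type in $R$, and also a vertex $\mathbf g_{i,j}$ of each type $g_{i,j}$. In the induction step, if $\mathbf z_i\mathbf z_j$ were not an edge of $G'$, then
$$\mathbf z_{i-1},\ \mathbf g_{i,1},\dots,\mathbf g_{i,h},\ \mathbf f_i,\ \mathbf z_j,\ \mathbf z_i,\ \mathbf w_i$$
would be a $t$-antihole of $G'$, listed in cyclic order. The induction thus goes through. The final edge $\mathbf z_d\mathbf z_{d+1}$ completes a $t$-antihole with the selected vertices of the types in $R$. The counting is unchanged, so $G$ is $1/(4\ell^2)$-far from having no $t$-antihole.

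Section 3.1.4 applies without change and shows that more than $2^{d/2}$ queries are needed. Take the largest $d$ with $4\ell^2\le1/\epsilon$. ■

## 3.4 Various Comments

THE REMAINING GAP. We have not determined the complexity of testing perfectness on unrestricted inputs. The known upper bounds rely on regularity lemmas and are at least of tower type. The upper bound of Theorem 3.3 shows that any lower bound beyond $2^{\mathrm{poly}(1/\epsilon)}$ must use graphs whose VC dimension is super-polynomial in $1/\epsilon$.

TRIANGLES. Theorem 3.4 and [LFZ26] show that, among induced cycles of length at least four, the 4-cycle is polynomially testable and all others require exponentially many queries. Our method gives nothing new for triangles. It depends on the fact that deleting an edge can create a forbidden subgraph, and this does not happen for a monotone property.

SUBCLASSES OF PERFECT GRAPHS. Our yes-instances contain antiholes on six vertices. Corollary 3.2 therefore does not cover comparability graphs or weakly chordal graphs, and we do not know whether these classes require exponentially many queries.

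# Bibliography

[AF15] N. Alon and J. Fox. Easily testable graph properties. *Combinatorics, Probability and Computing*, 24:646–657, 2015.

[AFKS00] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20:451–476, 2000.

[AFN07] N. Alon, E. Fischer, and I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM Journal on Computing*, 37:959–976, 2007.

[AS06] N. Alon and A. Shapira. A characterization of easily testable induced subgraphs. *Combinatorics, Probability and Computing*, 15:791–805, 2006.

[AS08] N. Alon and A. Shapira. A characterization of the (natural) graph properties testable with one-sided error. *SIAM Journal on Computing*, 37:1703–1727, 2008.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

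[CCL$^+$05] M. Chudnovsky, G. Cornuéjols, X. Liu, P. Seymour, and K. Vušković. Recognizing Berge graphs. *Combinatorica*, 25:143–186, 2005.

[CF12] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22:1191–1256, 2012.

[CRST06] M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas. The strong perfect graph theorem. *Annals of Mathematics*, 164:51–229, 2006.

[dJV19] R. de Joannis de Verclos. Chordal graphs are easily testable. Preprint, 2019.

[FPS19] J. Fox, J. Pach, and A. Suk. Erdős–Hajnal conjecture for graphs with bounded VC-dimension. *Discrete and Computational Geometry*, 61:809–829, 2019.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45:653–750, 1998. Preliminary version, 1996.

[GS19] L. Gishboliner and A. Shapira. Efficient removal without efficient regularity. *Combinatorica*, 39:639–658, 2019.

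[GS25] L. Gishboliner and A. Shapira. Polynomial property testing. arXiv:2508.16878, 2025.

[GT03] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures and Algorithms*, 23:23–57, 2003.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[HHJ$^+$13] P. Heggernes, P. van 't Hof, B. M. P. Jansen, S. Kratsch, and Y. Villanger. Parameterized complexity of vertex deletion into perfect graph classes. *Theoretical Computer Science*, 511:172–180, 2013.

[LFZ26] Y. Lu, A. Fan, and J. Zhou. A polynomial removal lemma for induced four-cycles. arXiv:2612.32144, 2026.

[LS10] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer, 2010.

[OAI26] OpenAI. Polynomial removal fails for ordered binary matrices. Preprint, github.com/openai/math, 2026.

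[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, pages 939–945. North-Holland, 1978.
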